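\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mdframed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=3pt,parsep=0pt,leftmargin=2em}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\htr}{\mathrm{htr}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\restatement}[2]{\begin{mdframed}\textbf{#1:} #2\end{mdframed}}

\title{A Short Proof of the Influence Function Theorem\\ for Half-Trek Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

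\begin{document}
\maketitle

\begin{abstract}
The half-trek criterion identifies the coefficients of a linear structural equation model node by node, using residuals of earlier nodes as instruments for later ones.
Mareis, Sturma and Drton found the influence function of the resulting estimator on arbitrary directed mixed graphs, cycles included.
We give a short proof of their theorem from one exact identity for the difference of two products.
Averaged over the sample, the identity gives asymptotic linearity.
Averaged over a linear tilt of the true law, it gives the score equation.
A single induction covers both cases, with no derivatives of the identification matrices, no delta method and no Z-estimation theory.
The proof needs fourth moments only at the true law, and it applies to every path in the model that is differentiable in quadratic mean, even if the covariance matrix diverges along the path.
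\end{abstract}

\section{Introduction}\label{sec:intro}

A linear structural equation model on a directed mixed graph $G=(V,D,B)$ expresses each coordinate of a random vector $X$ through its parents and an error,
\[
  X_v=\beta_v^\top X_{\pa(v)}+\varepsilon_v,\qquad v\in V.
\]
The directed edges carry the coefficients, and the bidirected edges mark the errors that may be dependent.
\citet[Theorem~7]{MSD2026} determined the influence function of the half-trek estimator of $\beta_v$, from which they obtain standard errors, confidence regions and tests.
This paper gives a simpler proof of that theorem.

\paragraph{The half-trek criterion.}
The half-trek criterion (HTC) of \citet{FDD2012} assigns to a node $v$ a set $Y_v$ of witnesses, one for each parent.
Each witness $y$ supplies an instrument $Z_y$, which is either the variable $X_y$ or the residual $\varepsilon_y$ of a node treated earlier.
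The equations $\E[Z_y\varepsilon_v]=0$ then form a square linear system $A_v\beta_v=b_v$.
The estimator solves the sample versions of these systems in order, so the error made at one node enters the instruments of later nodes.

\paragraph{The existing proof.}
The proof of \citet{MSD2026}, the only one we know of, has four steps.
An induction differentiates every entry of $A_v$ and $b_v$ along a path of distributions (their Lemma~5).
These derivatives are recombined row by row (their Lemma~6).
The chain rule is applied to $A_v^{-1}b_v$.
A second induction then checks the score equation by differentiating $\E[Z_y\varepsilon_v]=0$.
The expansion of the estimator itself is obtained separately, from Z-estimation theory (their Proposition~9).

We replace the derivative in the fourth step by an exact difference, and the other steps become unnecessary.
A difference can be taken before the coefficients are known to be differentiable, or even continuous.
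It also makes equal sense for a path and for a sample.

\paragraph{Inference with estimated instruments.}
Residuals were used as instruments in simultaneous equations by \citet{HT1983} and \citet{HNT1987}, and they reappear as the auxiliary variables of \citet{CPB2016}.
Subtracting the true coefficient inside the normal equations is the textbook treatment of instrumental variables, also when the instruments are estimated \citep[Chapters~5 and~6]{Wooldridge2010}, and our identity is an instance of that device.
Sequential estimators can alternatively be stacked into one moment estimator \citep{Newey1984,NM1994}.
That route reaches asymptotic linearity through a separate consistency argument, a mean value expansion and a uniform law of large numbers, and it leaves the score equation along arbitrary paths to be proved.
For such paths we use truncation, a standard way to handle unbounded moment functions in Hellinger neighbourhoods; see, for example, \citet{KOE2013}.

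\paragraph{Contributions.}
The formula for the influence function is due to \citet{MSD2026}. We contribute two things to its proof.
\begin{enumerate}
\item \textbf{One induction.}
The score equation and the asymptotic linearity of the estimator follow from the same short computation (Theorem~\ref{thm:main}).
Consistency of the estimator and differentiability of the coefficient curve come out of that computation too.
\item \textbf{All paths.}
The earlier proof differentiates the covariance matrix along the path, which differentiability in quadratic mean does not by itself allow (Remark~\ref{rem:paths}).
Lemma~\ref{lem:path} closes this gap.
A reader who grants that differentiation can replace the proof of the lemma by one line.
\end{enumerate}

\paragraph{Organisation.}
Section~\ref{sec:htc} fixes the model and the estimator.
Section~\ref{sec:if} presents the identity, the theorem and the variance.
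Appendix~\ref{app:assumptions} lists the standing assumptions, and Appendix~\ref{app:proofs} contains all proofs.

\section{HTC Identification and Estimation}\label{sec:htc}

\subsection{Graphs and Half-Treks}
Let $G=(V,D,B)$ be a finite graph without self-loops, with directed edges $D$ and bidirected edges $B$.
Directed cycles are allowed.
Put
\[
  \pa(v)=\{w:w\to v\},\qquad \sib(v)=\{w:w\leftrightarrow v\},\qquad N_v=\{v\}\cup\sib(v).
\]
A \emph{half-trek} from $v$ is a directed path that starts at $v$, or an edge $v\leftrightarrow w$ followed by a directed path that starts at $w$.
The set $\htr(v)$ consists of the endpoints of such half-treks that lie outside $N_v$.
In other words, it consists of the nodes outside $N_v$ that a directed path from $N_v$ can reach.

\subsection{The Semiparametric Model}
\begin{definition}[Linear model]\label{def:model}
The model $\mathcal M_G$ consists of the laws $P_{(\beta,\varepsilon)}$ of $X=(I-\beta)^{-\top}\varepsilon$.
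Here $\beta\in\mathbb R^{V\times V}$ is supported on $D$ with $\det(I-\beta)\ne0$.
The error vector $\varepsilon$ has mean zero and finite fourth moments, and $\varepsilon_C\indep\varepsilon_{V\setminus\bigcup_{v\in C}N_v}$ for each set $C$ that is connected in $(V,B)$.
\end{definition}

We use only the case $C=\{v\}$ of the last condition.
Fix a true law $P_0=P_{(\beta,\varepsilon)}$ with expectation $\E$, and write $\beta_v=(\beta_{pv})_{p\in\pa(v)}$.
A \emph{path} is a family $P_\gamma=P_{(\beta_\gamma,\varepsilon_\gamma)}$ in $\mathcal M_G$, with $\beta_0=\beta$, that is differentiable in quadratic mean at $P_0$ with some score $S$ (Appendix~\ref{app:assumptions}).
An \emph{influence function} for $\beta_v$ is a mean-zero, square-integrable function $\phi$ of $X$ that satisfies the \emph{score equation} $\frac{d}{d\gamma}\big|_{0}\beta_{v,\gamma}=\E[\phi S]$ along every path.

\subsection{Witnesses and Instruments}
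\begin{definition}[Witness system]\label{def:witness}
A \emph{witness system} is a totally ordered set $(W,\prec)$ of nodes, together with sets $Y_v\subseteq V\setminus N_v$ of size $|\pa(v)|$ for $v\in W$, such that every $y\in Y_v\cap\htr(v)$ belongs to $W$ and precedes $v$.
A witness $y\in Y_v$ is \emph{internal} if $y\in\htr(v)$ and \emph{external} otherwise.
\end{definition}

The HTC asks for a witness system in which, in addition, each $Y_v$ is joined to $\pa(v)$ by half-treks without sided intersection.
The purpose of this extra condition is to make the matrices $A_v$ below generically invertible \citep[Lemma~2]{FDD2012}.
Like \citet{MSD2026}, we assume invertibility at $P_0$, so the condition plays no further part.
We fix an arbitrary witness system, which covers every HTC-identified node.

When the target $v$ is understood, let $\iota_y=1$ for internal and $\iota_y=0$ for external witnesses. Terms carrying a factor $\iota_y=0$ are simply absent.
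For trial coefficients $\theta$, define the linear forms
\[
  \varepsilon_v(\theta)=X_v-\theta_v^\top X_{\pa(v)},\qquad
  Z_y(\theta)=X_y-\iota_y\,\theta_y^\top X_{\pa(y)},\quad y\in Y_v.
\]
We drop the argument when $\theta=\beta$, and set $A_v=\E[Z_{Y_v}X_{\pa(v)}^\top]$.

\newcommand{\TextIndep}{Under any law $P_{(\theta,\eta)}\in\mathcal M_G$, the variables $Z_y(\theta)$ and $\varepsilon_v(\theta)$ are independent for all $v\in W$ and $y\in Y_v$. In particular, $\E[Z_y\varepsilon_v]=0$.}
\begin{lemma}[Instrument independence]\label{lem:indep}
\TextIndep
\end{lemma}
This is the usual HTC orthogonality \citep{FDD2012,MSD2026}, stated as an independence.

Let $\Pn$ denote the average over an i.i.d.\ sample $X^{(1)},\dots,X^{(n)}$ from $P_0$.
The \emph{HTC estimator} is defined along $\prec$ by
\[
  \hat A_v=\Pn[Z_{Y_v}(\hat\beta)X_{\pa(v)}^\top],\qquad
  \hat\beta_v=\hat A_v^{-1}\,\Pn[Z_{Y_v}(\hat\beta)X_v],
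\]
where $Z_{Y_v}(\hat\beta)$ involves only earlier estimates.
If $\hat A_v$ is singular, set $\hat\beta_v=0$.
Otherwise $\Pn[Z_y(\hat\beta)\varepsilon_v(\hat\beta)]=0$ for every $y\in Y_v$.

\section{Influence Function and Asymptotic Variance}\label{sec:if}

Put $\delta_u=\theta_u-\beta_u$.
The rule $ab-a'b'=a'(b-b')+(a-a')b$ gives, for every $\theta$,
\begin{equation}\label{eq:identity}
  Z_y\varepsilon_v-Z_y(\theta)\varepsilon_v(\theta)
  =Z_y(\theta)X_{\pa(v)}^\top\delta_v+\iota_y\,\varepsilon_vX_{\pa(y)}^\top\delta_y .
\end{equation}
Any average that annihilates $Z_y(\theta)\varepsilon_v(\theta)$ turns \eqref{eq:identity} into a linear equation for $\delta_v$ in terms of the earlier $\delta_y$.
For $\theta=\hat\beta$, the sample average does so by construction.
For $\theta=\beta_\gamma$, the signed measure $(1+\gamma S)P_0$ does so to first order, by the next lemma.

\newcommand{\TextPath}{Let $(P_\gamma)$ be a path with score $S$. If $U=a_\gamma^\top X$ and $T=b_\gamma^\top X$ are independent under $P_\gamma$ for each $\gamma$, then
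\[
  \E[(1+\gamma S)\,UT]=o(\gamma)\,\|a_\gamma\|\,\|b_\gamma\|\qquad\text{as }\gamma\to0.
\]}
\begin{lemma}[Orthogonality along a path]\label{lem:path}
\TextPath
\end{lemma}

\subsection{The Influence Function $\phi_{\beta_v}$}
Define, along $\prec$,
\begin{equation}\label{eq:phi}
  R_{y,v}=Z_y\varepsilon_v-\iota_y\,\E[\varepsilon_vX_{\pa(y)}^\top]\,\phi_{\beta_y},
  \qquad R_v=(R_{y,v})_{y\in Y_v},
  \qquad \phi_{\beta_v}=A_v^{-1}R_v .
\end{equation}
These are the functions of \citet{MSD2026}.
They introduce $R_{y,v}$ as $L(X_v)-\sum_p\beta_{pv}L(X_p)$ for the linear map $L(U)=Z_yU-\E[Z_yU]-\iota_y\E[UX_{\pa(y)}^\top]\phi_{\beta_y}$.
This equals $L(\varepsilon_v)$, which is the expression in \eqref{eq:phi} because $\E[Z_y\varepsilon_v]=0$.

\newcommand{\TextMain}{For every $v\in W$, the function $\phi_{\beta_v}=A_v^{-1}R_v$ has mean zero and is square-integrable. Moreover:
\begin{enumerate}
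\item Along every path, $\gamma\mapsto\beta_{v,\gamma}$ is differentiable at $0$ with derivative $\E[\phi_{\beta_v}S]$. Thus $\phi_{\beta_v}$ is an influence function for $\beta_v$ in $\mathcal M_G$, and $e_j^\top A_v^{-1}R_v$ is one for the coefficient of the $j$th parent.
\item The HTC estimator satisfies
$\sqrt n(\hat\beta_v-\beta_v)=n^{-1/2}\sum_{i=1}^n\phi_{\beta_v}(X^{(i)})+o_{P_0}(1)$.
\end{enumerate}}
\begin{theorem}[HTC influence function]\label{thm:main}
\TextMain
\end{theorem}

Part~(i) is Theorem~7 of \citet{MSD2026}, and part~(ii) is the expansion behind their Proposition~9.

\begin{example}
Take $1\to2\to3$ and $1\leftrightarrow3$, with $\Omega=\E[\varepsilon\varepsilon^\top]$ positive definite.
Node~$2$ has the external witness~$1$, so $\phi_{\beta_{12}}=X_1\varepsilon_2/\Omega_{11}$.
Node~$3$ has the internal witness~$2$, and the sample average of \eqref{eq:identity} reads
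\[
  \Pn[\varepsilon_2(\hat\beta)X_2]\,(\hat\beta_{23}-\beta_{23})
  =\Pn[\varepsilon_2\varepsilon_3]-\Pn[\varepsilon_3X_1]\,(\hat\beta_{12}-\beta_{12}).
\]
The coefficients of the two estimation errors tend to $\Omega_{22}$ and $\Omega_{13}$.
One reads off $\phi_{\beta_{23}}=(\varepsilon_2\varepsilon_3-\Omega_{13}\phi_{\beta_{12}})/\Omega_{22}$.
The general proof is this computation.
\end{example}

\begin{remark}[Moments along a path]\label{rem:paths}
Let $\E_\gamma$ denote expectation under $P_\gamma$, and let $\Sigma_\gamma=\E_\gamma[XX^\top]$.
The proof of Lemma~5 in \citet{MSD2026} starts from the expansion $\Sigma_\gamma=\E[(1+\gamma S)XX^\top]+o(\gamma)$.
If this is granted, Lemma~\ref{lem:path} follows at once from $a_\gamma^\top\Sigma_\gamma b_\gamma=0$.

The expansion is standard when fourth moments stay bounded along the path, but it can fail in $\mathcal M_G$.
For the graph $1\to2$ with $Y_2=\{1\}$, take
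\[
  P_0=\mathcal N(0,I_2),\qquad
  P_\gamma=(1-\gamma^4)P_0+\gamma^4\,\mathcal N\bigl(0,\mathrm{diag}(\gamma^{-6},1)\bigr).
\]
The two coordinates are independent, so $P_\gamma\in\mathcal M_G$ with $\beta_\gamma=0$.
The densities satisfy $\int(\sqrt{p_\gamma}-\sqrt{p_0})^2\le\int|p_\gamma-p_0|\le2\gamma^4$, so this is a path with score $0$.
Yet the relevance matrix $\E_\gamma[X_1^2]=1-\gamma^4+\gamma^{-2}$ diverges.
Theorem~\ref{thm:main} holds along such paths, although the entries of $A_v$ cannot be differentiated along them.
\end{remark}

\subsection{The Asymptotic Variance $\mathcal V_v$}
Stack the products $Z_y\varepsilon_v$, for $v\in W$ and $y\in Y_v$, into a vector $m$.
Let $J$ be the block lower triangular matrix with diagonal blocks $A_v$ whose row $(v,y)$, for internal $y$, also contains $\E[\varepsilon_vX_{\pa(y)}^\top]$ in block column $y$. All other entries are zero.
The joint limit then has the sandwich form familiar from \citet{Newey1984}.

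\newcommand{\TextVar}{The vector $\sqrt n(\hat\beta_v-\beta_v)_{v\in W}$ converges in law to $\mathcal N\bigl(0,J^{-1}\E[mm^\top]J^{-\top}\bigr)$. The diagonal block of this covariance matrix at $v$ is $\mathcal V_v=A_v^{-1}\E[R_vR_v^\top]A_v^{-\top}$.}
\begin{proposition}[Asymptotic normality]\label{prop:variance}
\TextVar
\end{proposition}

\section{Conclusion}
Each HTC equation is the expectation of a product of two factors that are affine in the coefficients.
The difference between its true and perturbed versions can therefore be written down exactly, and the HTC order makes the resulting system triangular.
Solving that system gives both the pathwise derivative and the expansion of the estimator.
The questions of efficiency and witness selection raised by \citet{MSD2026} are not addressed here.

\appendix
\section{Assumptions}\label{app:assumptions}
We work under the two conditions of \citet[Appendix~A]{MSD2026}.
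\begin{enumerate}
\item \textit{(Differentiability in quadratic mean.)}
A path has a mean-zero score $S\in L^2(P_0)$ in the sense of \citet[\S25.3]{vdV1998}.
That is, along any sequence $\gamma\to0$, the densities with respect to a measure $\mu$ dominating $P_0$ and these countably many $P_\gamma$ satisfy
\[
  d_\gamma:=\frac{\sqrt{p_\gamma}-\sqrt{p_0}}{\gamma}\;\longrightarrow\; d:=\tfrac12S\sqrt{p_0}\qquad\text{in }L^2(\mu).
\]
We assume no continuity of $\gamma\mapsto\beta_\gamma$ and no moment bound that is uniform in $\gamma$.
\item \textit{(Non-degeneracy.)}
At $P_0$, we have $\det A_v\neq0$ for all $v\in W$.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\restatement{Lemma~\ref{lem:indep}}{\TextIndep}
\begin{proof}
Write $X=(I-\theta)^{-\top}\eta$.
Since $\varepsilon_v(\theta)=\eta_v$ is independent of $\eta_{V\setminus N_v}$, it suffices to show that $Z_y(\theta)$ is a function of $\eta_{V\setminus N_v}$.
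If $y$ is internal, then $Z_y(\theta)=\eta_y$ and $y\notin N_v$.
If $y$ is external, then $Z_y(\theta)=\sum_k[(I-\theta)^{-1}]_{ky}\,\eta_k$, and no directed path leads from $N_v$ to $y$.
Hence $(\theta^\ell)_{ky}=0$ for all $k\in N_v$ and $\ell\ge0$.
By the Cayley--Hamilton theorem $(I-\theta)^{-1}$ is a polynomial in $\theta$, so the terms with $k\in N_v$ vanish.
\end{proof}

\restatement{Lemma~\ref{lem:path}}{\TextPath}
\begin{proof}
Work along a sequence $\gamma\to0$ with $0<|\gamma|\le1$, and by homogeneity let $\|a_\gamma\|=\|b_\gamma\|=1$.
Let $\bar U$ and $\bar T$ be $U$ and $T$ clipped at $\pm|\gamma|^{-1/2}$, and put $H=1+\|X\|^2\in L^2(P_0)$.
Each of the pairs $(h,\bar h)=(U,\bar U)$, $(T,\bar T)$, $(UT,\bar U\bar T)$ satisfies
\[
  |\bar h|\le\min(H,|\gamma|^{-1}),\qquad |h-\bar h|\le H\,\mathbf 1\{H>|\gamma|^{-1}\}.
\]
Squaring $\sqrt{p_\gamma}=\sqrt{p_0}+\gamma d_\gamma$ gives $p_\gamma=(1+\gamma S)p_0+2\gamma\sqrt{p_0}\,(d_\gamma-d)+\gamma^2d_\gamma^2$.
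Integrating $\bar h$ against this, we obtain
\begin{align*}
  \frac{\bigl|\E_\gamma[\bar h]-\E[(1+\gamma S)h]\bigr|}{|\gamma|}
  &\le \E\bigl[(H+|S|)H\,\mathbf 1\{H>|\gamma|^{-1}\}\bigr]\\
  &\quad+2\,\E[H^2]^{1/2}\,\|d_\gamma-d\|_{L^2(\mu)}
   +\int\min(|\gamma|H,1)\,d_\gamma^2\,\mathrm d\mu .
\end{align*}
All three terms tend to zero, by dominated convergence and $d_\gamma\to d$; in the last one use $d_\gamma^2\le2d^2+2(d_\gamma-d)^2$.
Since $\E[U]=\E[T]=0$, the first two pairs give $\E_\gamma[\bar U]=O(\gamma)$ and $\E_\gamma[\bar T]=O(\gamma)$.
Clipping preserves independence, so the third pair gives
$\E[(1+\gamma S)UT]=\E_\gamma[\bar U]\,\E_\gamma[\bar T]+o(\gamma)=o(\gamma)$.
\end{proof}

\restatement{Theorem~\ref{thm:main}}{\TextMain}
\begin{proof}
By \eqref{eq:phi}, the entries of $\phi_{\beta_v}$ are linear combinations of products $Z_y\varepsilon_u$ with $y\in Y_u$.
They are therefore quadratic forms in $X$, hence square-integrable, and they have mean zero by Lemma~\ref{lem:indep}.

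We prove (i) and (ii) together, with the following notation.
\[
\begin{array}{llll}
  \text{(i)}  & t=\gamma,\quad   & \theta=\beta_\gamma,\quad & Q[f]=\E[(1+\gamma S)f];\\[2pt]
  \text{(ii)} & t=n^{-1/2},\quad & \theta=\hat\beta,\quad    & Q[f]=\Pn[f].
\end{array}
\]
In case (ii), read $o$ and $O$ in probability.
For a fixed quadratic form $f$ we have $Q[f]=\E[f]+O(t)$, by the Cauchy--Schwarz inequality in (i) and Chebyshev's inequality in (ii).
In particular $Q[\phi_{\beta_u}]=O(t)$ for all $u\in W$.
In both cases the assertion is
\begin{equation}\label{eq:claim}
  \delta_v=Q[\phi_{\beta_v}]+o(t).
\end{equation}

Assume \eqref{eq:claim} for all predecessors of $v$, if there are any.
Then $\delta_y=O(t)$ for every internal witness $y$, and so
$\tilde A:=Q[Z_{Y_v}(\theta)X_{\pa(v)}^\top]=A_v+o(1)$.
Moreover,
\[
  Q[Z_y(\theta)\varepsilon_v(\theta)]=o(t)(1+\|\delta_v\|),\qquad y\in Y_v .
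\]
In (i) this follows from Lemmas~\ref{lem:indep} and~\ref{lem:path}, as the two factors have coefficient vectors of norm $O(1)$ and $O(1+\|\delta_v\|)$.
In (ii) the left side is zero whenever $\hat A_v=\tilde A$ is invertible, an event whose probability tends to one.

Now apply $Q$ to \eqref{eq:identity} and insert \eqref{eq:claim} for $\delta_y$:
\begin{align*}
  (\tilde A\delta_v)_y
  &=Q[Z_y\varepsilon_v]-\iota_y\,Q[\varepsilon_vX_{\pa(y)}^\top]\,\delta_y-Q[Z_y(\theta)\varepsilon_v(\theta)]\\
  &=Q[Z_y\varepsilon_v]-\iota_y\,\E[\varepsilon_vX_{\pa(y)}^\top]\,Q[\phi_{\beta_y}]+o(t)(1+\|\delta_v\|)\\
  &=Q[R_{y,v}]+o(t)(1+\|\delta_v\|).
\end{align*}
Multiplication by $A_v^{-1}$ gives $\delta_v=Q[\phi_{\beta_v}]+o(t)+o(1)\|\delta_v\|$.
Taking norms shows $(1-o(1))\|\delta_v\|=O(t)$.
The last term is therefore $o(t)$, which proves \eqref{eq:claim}.
\end{proof}

\restatement{Proposition~\ref{prop:variance}}{\TextVar}
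\begin{proof}
With $\phi=(\phi_{\beta_v})_{v\in W}$, definition \eqref{eq:phi} reads $J\phi=m$, and $J$ is invertible because its diagonal blocks are.
Theorem~\ref{thm:main}(ii) and the central limit theorem give a centred normal limit with covariance $\E[\phi\phi^\top]$.
Substituting $\phi=J^{-1}m$ and $\phi_{\beta_v}=A_v^{-1}R_v$ yields the two formulas.
\end{proof}

\end{document}
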